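\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\GCV}{\mathrm{GCV}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\lfloor \ell/2\rfloor}

\begin{document}
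\title{The Sharp Degree of Random Feature Regression\\ with Nearly Orthogonal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random feature ridge regression (RFRR) on deterministic unit vectors labelled by a random single-neuron teacher. For $\ell$-orthonormal data, Wang and Zhu showed that wide RFRR behaves like polynomial kernel regression of degree $\ell$ and cannot learn the teacher beyond degree $\ell$. We show that the sharp degree is $\half$. The training error, the cross-validations and the held-out test errors of RFRR agree asymptotically with those of a polynomial kernel of this degree. This follows from a non-asymptotic bound for arbitrary unit vectors. The bound gains a factor $\sqrt n$ in the truncation error and leads to a necessary and sufficient condition for equivalence at each degree. We also lower the polynomial approximation barrier to $\half$. With label noise, it holds at every width and every ridge parameter, and it extends beyond kernel methods: no estimator that is a polynomial of degree $D$ in the labels can learn the teacher beyond degree $D\half$. This last result needs no smoothness of the teacher and is sharp for every $D$ and $\ell$.
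\end{abstract}

\section{Introduction}
Freezing the first layer of a two-layer network at Gaussian initialization, and fitting the second layer by ridge regression, gives random feature ridge regression (RFRR) \cite{RR07}. Let $X=[x_1,\dots,x_n]\in\R^{d\times n}$ have unit columns, and let $W\in\R^{N\times d}$ be the first layer. The network is $x\mapsto N^{-1/2}\theta^\top\sigma(Wx)$. Its kernel matrix and the mean of that matrix are
\[
K_N=\frac1N\sigma(WX)^\top\sigma(WX),\qquad K=\E_WK_N .
\]
Using $K$ in place of $K_N$ gives kernel ridge regression (KRR). In high dimension these estimators use only a few low-degree terms of the activation. We ask how many.

Wang and Zhu \cite{WZ23} gave an answer that requires no model for the inputs. Put
\[
\Delta_k=\big\|(X^\top X)^{\odot(k+1)}-\Id\big\|_F,
\]
and let $\ell$ be the least integer with $\Delta_\ell\to0$. For $N\gg n\operatorname{polylog}N$, they prove that RFRR has the same asymptotic training error, cross-validations and test error as a polynomial kernel ridge regression (PKRR) of degree $\ell$ \cite[Theorems 2.7, 2.8, 2.11, 2.12]{WZ23}. They also prove that the test error is asymptotically at least the energy of the teacher above degree $\ell$ \cite[Theorem 2.13]{WZ23}.

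For $n\asymp d^\alpha$ uniform points on the sphere, $\E\Delta_k^2\asymp n^2d^{-k-1}$, which gives $\ell=\lfloor2\alpha\rfloor$. Spherical harmonics give the smaller degree $\lfloor\alpha\rfloor$ \cite{GMMM21,MMM22}. As noted in \cite[Remark 2.5]{WZ23}, that method is unavailable for deterministic inputs. We show that, in the teacher model of \cite{WZ23}, the factor two can nevertheless be removed for every dataset.

\subsection{Our Contributions}
We first compare RFRR with PKRR of any degree $m$ on arbitrary unit vectors (Theorem~\ref{thm:equiv}). For a positive ridge parameter, the error is of order $\vartheta_m+\sqrt{n/N}$ in probability, where $\vartheta_m\le\Delta_m/\sqrt n$ is a spectral statistic of the data. On $\ell$-orthonormal data, $\vartheta_m\to0$ already at $m=\half$. The condition $\vartheta_m\to0$ is also necessary (Theorem~\ref{thm:converse}). If moreover $n\gg d^m$, we obtain the exact limit of the held-out test error (Corollary~\ref{cor:exact}).

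We then lower the barrier from $\ell$ to $\half$ (Theorem~\ref{thm:linear} and Corollary~\ref{cor:barrier}). For noisy labels this needs no condition on the width, the ridge parameter or the activation. Theorem~\ref{thm:poly} gives the barrier $D\half$ for all estimators of degree $D$ in the labels, and Theorem~\ref{thm:sharp} shows that these barriers are attained.

The barriers hold at every test point allowed in \cite{WZ23}. The comparison with PKRR concerns labels produced by the teacher, and test points held out from the dataset. Proposition~\ref{prop:limits} shows that neither restriction can be dropped. Results are stated in Sections~\ref{sec:main} and~\ref{sec:examples}, and all proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related Work}
\paragraph{Polynomial Approximation of Kernels}
El Karoui \cite{EK10} linearized inner-product kernel matrices when $n\asymp d$. For $n\asymp d^\alpha$, the degree $\lfloor\alpha\rfloor$ is known for the sphere and the hypercube \cite{GMMM21,MMM22}, and for $\alpha=2$ under Gaussian moment matching \cite{PWZ24}. Donhauser, Wu and Yang \cite{DWY21} obtained $\lfloor2\alpha\rfloor$ for normalized data with a general covariance. Kaushik, Romberg and Muthukumar \cite{KRM25} reached $\lfloor4\alpha/3\rfloor$ for anisotropic Gaussian data. These works use the law of the inputs, and their operator norm estimates apply to general labels. We use the randomness of the teacher instead. For deterministic inputs, the best earlier degree that we know of is the degree $\ell$ of \cite{WZ23}. Our starting point is the classical fact that perturbations of Frobenius norm $o(\sqrt n)$ preserve a limiting spectrum; see \cite{DLMY23} for its use with kernels.

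\paragraph{Finite Width}
Precise risk formulas for RFRR are known on the sphere \cite{HLM24}, under concentration hypotheses on kernel eigenfunctions \cite{DLM24}, and for deterministic data in the proportional regime \cite{LP23}. Finite-width corrections are studied in \cite{Kim26}. We need only a first-order bound in the width. We obtain it by the exchangeability argument of Mourtada and Rosasco \cite{MR22}.

\paragraph{Lower Bounds Beyond a Fixed Kernel}
Dimension counting gives lower bounds for general linear methods \cite{KMS20}. Schramm and Wein \cite{SW22} developed lower bounds for low-degree polynomial estimators, and we borrow their idea of expanding in the Gaussian noise. Low-degree bounds for single-index models with Gaussian inputs appear in \cite{DPLB24}. Theorem~\ref{thm:poly} concerns fixed inputs, and it bounds the degree that can be learned in terms of their inner products.

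\section{Main results}\label{sec:main}
\paragraph{Notations}
For $n\times n$ matrices, $\tr=\frac1n\Tr$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $\preceq$ for the positive semidefinite order. For a unit test vector $x$, set
\[
G_k=(X^\top X)^{\odot k},\qquad u_k=(X^\top x)^{\odot k}.
\]
Norms $\|\sigma\|_p$ of functions on $\R$ refer to the standard Gaussian measure. We expand $\sigma=\sum_k\sigma_kh_k$ in orthonormal Hermite polynomials and put $\sigma_{>m}^2=\sum_{k>m}\sigma_k^2$. The same notation is used for $\tau$. Constants $c,C$ never depend on $n,d,N,X$ or $x$. In limits as $n\to\infty$, the functions $\sigma,\tau$ and the noise level are fixed.

\subsection{Model Assumptions}
The first assumption is in force throughout.
\begin{assumption}[Student and teacher]\label{as:model}
The $x_i$ are deterministic unit vectors. The matrix $W$ has independent standard Gaussian entries, and $\|\sigma\|_4<\infty$. The labels are $y_i=f^*(x_i)+\eps_i$, where
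\[
f^*(x)=\tau(\ip\beta x),\qquad \|\tau\|_2<\infty,\qquad \beta\sim N(0,\Id_d),\qquad \eps\sim N(0,s^2\Id_n).
\]
The objects $W,\beta,\eps$ and the test point $x$ are independent.
\end{assumption}
The next two conditions come from \cite{WZ23}. They are used only where cited.
\begin{assumption}[$\ell$-orthonormal data]\label{as:data}
The integer $\ell\ge0$ is the least one for which $\Delta_\ell\to0$.
\end{assumption}
\begin{assumption}[Test point]\label{as:test}
We have $\|x\|=1$, and $\sqrt n\,\|u_{\ell+1}\|\to0$ in probability.
\end{assumption}

\subsection{Truncation of the Expected Kernel}
The Hermite expansion gives $K=\sum_k\sigma_k^2G_k$. As in \cite{WZ23}, the kernel matrix of PKRR of degree $m$ is
\[
K_m=\sum_{k=0}^m\sigma_k^2G_k+\sigma_{>m}^2\Id .
\]
We measure orthogonality at level $m$ by
\[
\vartheta_m^2=\tr\big[(G_{m+1}-\Id)^2(G_{m+1}+\Id)^{-1}\big],\qquad
\chi_m=u_{m+1}^\top(G_{m+1}+\Id)^{-1}u_{m+1}.
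\]
Unlike $\Delta_m$, the quantity $\vartheta_m$ can be small when $G_{m+1}$ has very large eigenvalues.

\begin{prop}\label{prop:trunc}
The following hold for all unit vectors and all $m\ge0$.
\begin{enumerate}
\item[(a)] We have $\vartheta_m^2\le\min\{2,\Delta_m^2/n\}$ and $\chi_m\le\min\{1,\|u_{m+1}\|^2\}$. If $m=\half$, then
\begin{equation}\label{eq:halving}
\Delta_m^2/n\le\Delta_\ell,\qquad \|u_{m+1}\|^2\le\sqrt n\,\|u_{\ell+1}\| .
\end{equation}
\item[(b)] There are symmetric matrices $A,B$ such that
\[
K-K_m=\sigma_{>m}^2(A+B),\qquad \|A\|\le1,\qquad B\succeq0,\qquad \tr A^2+\tr B\le3\vartheta_m^2 .
\]
\item[(c)] For all $k>m$ and $a\in\R^n$, we have $(a^\top u_k)^2\le\chi_m\,a^\top(G_k+\Id)a$.
\end{enumerate}
\end{prop}

\subsection{Approximation of RFRR by a Polynomial KRR of Half the Degree}
Fix $\lambda\ge0$. For a kernel matrix $M\succeq0$ with $M+\lambda\Id$ invertible, let $Q_M=(M+\lambda\Id)^{-1}$. We write $Q,Q_m,Q_N$ when $M=K,K_m,K_N$. The estimator trained without the $i$th sample predicts
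\[
\hat y_i^M=M_{i,-i}(M_{-i,-i}+\lambda\Id)^{-1}y_{-i}
\]
at $x_i$. The training error, the generalized and leave-one-out cross-validations, and the held-out test errors are
\[
E_\train^M=\frac{\lambda^2}n\|Q_My\|^2,\quad
\GCV^M=\frac{\|Q_My\|^2}{n(\tr Q_M)^2},\quad
\CV^M=\frac1n\|y-\hat y^M\|^2,\quad
\cL_i^M=\E\big(\hat y_i^M-f^*(x_i)\big)^2 .
\]
Here $\E$ integrates over $\beta$ and $\eps$. If the inputs are an i.i.d.\ sample, $\cL_i^M$ is the test error at a fresh point after training on $n-1$ samples. We compare two regressions through their coefficients, their predictions and all four statistics:
\begin{align*}
\Gap(M,M')={}&\Big(\frac1n\E\|(Q_M-Q_{M'})y\|^2+\frac1n\E\|\hat y^M-\hat y^{M'}\|^2\Big)^{1/2}+\E\big|E_\train^M-E_\train^{M'}\big|\\
&+\E\big|\GCV^M-\GCV^{M'}\big|+\E\big|\CV^M-\CV^{M'}\big|+\frac1n\sum_{i=1}^n\big|\cL_i^M-\cL_i^{M'}\big| .
\end{align*}

\begin{theorem}[Polynomial approximation]\label{thm:equiv}
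Let $m\ge0$, and suppose that $\tau_k=0$ for each $k\le m$ with $\sigma_k=0$. Suppose that $\lambda+\min\{\lambda_{\min}(K),\sigma_{>m}^2\}\ge\lambda_0>0$. There is a constant $C=C(\sigma,\tau,s,m,\lambda,\lambda_0)$ for which the following hold.
\begin{enumerate}
\item[(a)] If $M\succeq0$ and $\|Q^{1/2}(M-K)Q^{1/2}\|\le\eta\le\frac12$, then $\Gap(M,K_m)\le C(\vartheta_m+\eta)$. In particular,
\[
\Gap(K,K_m)\le C\vartheta_m\le C\Delta_m/\sqrt n .
\]
\item[(b)] If $\lambda>0$ and $n/N\le\delta<1$, then with probability at least $1-2\delta$ over $W$,
\[
\Gap(K_N,K_m)\le C\Big(\vartheta_m+\sqrt{\frac n{\delta N}}\Big).
\]
\end{enumerate}
Consequently, under Assumption~\ref{as:data} with $m=\half$, we have $\Gap(K_N,K_m)\to0$ in probability whenever $\lambda>0$ and $N/n\to\infty$.
\end{theorem}

For $\lambda>0$ one can take $\lambda_0=\lambda$, so (a) and (b) place no condition on the data. The truncation error in \cite[Theorem 2.12]{WZ23} is of order $\Delta_\ell$, without the factor $n^{-1/2}$. Our condition on the coefficients says that the student has each low-degree term of the teacher. This is the implication used in \cite[Lemma C.7]{WZ23}, although it is printed there in the opposite direction.

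\begin{remark}[Ridgeless regression]\label{rem:ridgeless}
Suppose that Assumption~\ref{as:data} holds, $\sigma_{>\ell}>0$, and $|\sigma(z)|\le C_\sigma(1+|z|)^{C_\sigma}$ with $C_\sigma\ge1$. Let $N/\log^{2C_\sigma}N\gg n$. By \cite[Propositions 2.4 and C.1]{WZ23}, for large $n$ we have $\lambda_{\min}(K)\ge\sigma_{>\ell}^2/2$, and
\[
\|Q^{1/2}(K_N-K)Q^{1/2}\|\le C\log^{C_\sigma}(N)\sqrt{n/N}
\]
with probability at least $1-N^{-2}$. Part (a) then gives $\Gap(K_N,K_{\half})\to0$ in probability also at $\lambda=0$.
\end{remark}

\begin{remark}[Optimality of the rate]
Take $\sigma=\tau=h_{m+1}$ and $\lambda=s=1$. Then $K=G_{m+1}$, $K_m=\Id$ and $\E yy^\top=G_{m+1}+\Id$. Hence $\frac1n\E\|(Q-Q_m)y\|^2=\vartheta_m^2/4$. The order $\vartheta_m$ is thus attained on every dataset.
\end{remark}

For nearly orthogonal data, the converse holds for each activation separately.

\begin{theorem}[Exact criterion]\label{thm:converse}
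In the setting of Theorem~\ref{thm:equiv}, let $\lambda>0$, $s>0$ and $\sigma_{m+1}\ne0$. Suppose that Assumption~\ref{as:data} holds for some $\ell$, and that $N/n\to\infty$. Then
\[
\vartheta_m\to0\iff\Gap(K,K_m)\to0\iff\Gap(K_N,K_m)\to0\text{ in probability}.
\]
\end{theorem}

At the smaller degree, the test error itself can be computed.

\begin{cor}[Limit of the test error]\label{cor:exact}
In the setting of Theorem~\ref{thm:equiv}(b), suppose that $d^m\le n$. With probability at least $1-2\delta$,
\[
\frac1n\sum_{i=1}^n\big|\cL_i^{K_N}-\tau_{>m}^2\big|\le C\Big(\vartheta_m+\sqrt{\frac{d^m}n}+\sqrt{\frac n{\delta N}}\Big).
\]
\end{cor}

Suppose, for instance, that the average of $\ip{x_i}{x_j}^{2m+2}$ over $i\ne j$ is $O(d^{-m-1})$. Then $\vartheta_m^2=O(n/d^{m+1})$. The held-out test error therefore tends to $\tau_{>m}^2$ when $d^m\ll n\ll d^{m+1}$ and $N\gg n$. For our teacher, this extends the staircase learning curve of \cite{GMMM21,MMM22} to deterministic data satisfying one moment bound.

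\subsection{The Sharp Polynomial Approximation Barrier}
Let $F(y)$ be a prediction of $f^*(x)$. The function $F$ may depend on $X$, $x$, $W$ and the functions $\sigma,\tau$, but not on $\beta$ or $\eps$. Put
\[
\cL_x(F)=\E_{\beta,\eps}\big(F(y)-f^*(x)\big)^2,\qquad \cL(F)=\E_x\cL_x(F).
\]
This is the test error of \cite{WZ23}, where the lower bound is $\tau_{>\ell}^2-o(1)$. RFRR has the form $F(y)=a^\top y$ at every width. This includes the minimum-norm solution at $\lambda=0$.

\begin{theorem}[Linear estimators]\label{thm:linear}
For all unit vectors, all $m\ge0$ and all $a\in\R^n$,
\begin{equation}\label{eq:lin1}
\cL_x(a^\top y)\ge\tau_{>m}^2\big(1-\chi_m-2\sqrt{\chi_m}\,\|a\|\big)+s^2\|a\|^2 .
\end{equation}
If $s>0$, then also
\begin{equation}\label{eq:lin2}
\cL_x(a^\top y)\ge\tau_{>m}^2\big(1-\chi_m\max\{1,\tau_{>m}^2/s^2\}\big).
\end{equation}
On every dataset, KRR attains equality in \eqref{eq:lin2} when $\sigma=\tau=h_{m+1}$ and $\lambda=s=1$. Hence the barrier $\cL\ge\tau_{>m}^2-o(1)$ holds for all noisy teachers and all linear estimators if and only if $\E_x\chi_m\to0$.
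\end{theorem}

\begin{cor}[Lower bound for RFRR]\label{cor:barrier}
Under Assumption~\ref{as:test} with $s>0$, the RFRR predictor satisfies
\[
\cL(\hat f_\lambda^{\,\mathsf{RF}})\ge\tau_{>\half}^2-o(1),
\]
uniformly over all $N\ge1$, $\lambda\ge0$, activations and realizations of $W$. For $s=0$, the same bound holds in probability whenever $\|Q_N\|$ is bounded in probability. This covers any fixed $\lambda>0$, as well as the setting of Remark~\ref{rem:ridgeless}.
\end{cor}

\subsection{A Barrier for Nonlinear Estimators}
We now let $F$ be any polynomial of degree at most $D$ in $y$. Such estimators can learn features. An example is a network with a polynomial activation whose layers are all trained by a fixed number of gradient steps on the square loss, with initialization and step sizes independent of the labels.

\begin{theorem}[Estimators of degree $D$]\label{thm:poly}
Let $s>0$, and let $\tau$ be measurable with $|\tau(z)|\le C_\tau(1+|z|)^{C_\tau}$. Fix integers $D,r\ge1$ and $m\ge0$. Write $x_0=x$, and suppose that
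\begin{equation}\label{eq:rows}
\max_{0\le i\le n}\ \sum_{0\le j\le n,\ j\ne i}\ip{x_i}{x_j}^{2r}\le(2D)^{-2r}.
\end{equation}
There is $C=C(D,r,m,C_\tau,s)$ such that every polynomial $F$ of degree at most $D$ satisfies
\begin{equation}\label{eq:condpoly}
\min_{\deg P\le Dm}\big\|\E[F(y)\mid\ip\beta x]-P(\ip\beta x)\big\|_{L^2}\le C\|u_{m+1}\|\,\|F(y)\|_{L^2}
\end{equation}
and
\begin{equation}\label{eq:polyrisk}
\cL_x(F)\ge\tau_{>Dm}^2-C\|u_{m+1}\| .
\end{equation}
In particular, under Assumptions~\ref{as:data} and~\ref{as:test}, uniformly over estimators of degree at most $D$,
\[
\cL(F)\ge\tau_{>D\half}^2-o(1).
\]
\end{theorem}

\begin{remark}[Idea of the proof]
For smooth $\tau$, expand each label to order $m$ in $\ip\beta x$. The vector of remainders has size about $\|u_{m+1}\|$, and the noise hides it. A polynomial of degree $D$ in the truncated labels has degree at most $Dm$ in $\ip\beta x$. For ReLU or the sign function, the required derivatives of $\tau$ do not exist in general. We move them onto conditional expectations of lower-degree parts of $F$. An induction on the degree shows that these conditional expectations are smooth, with bounds independent of $n$.
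\end{remark}

\section{Examples}\label{sec:examples}
The first example shows that the barriers cannot be lowered.

\begin{theorem}[Sharpness]\label{thm:sharp}
For each $\ell\ge0$ there are deterministic $X$ and $x$ satisfying Assumptions~\ref{as:data} and~\ref{as:test} with the following properties. Let $m=\half$, let $s>0$, and let $\tau$ have polynomial growth.
\begin{enumerate}
\item[(a)] KRR with $\sigma=\tau$ and $\lambda=s^2$ has test error tending to $\tau_{>m}^2$. So does RFRR, in probability, if $N$ grows fast enough.
\item[(b)] If $\tau_1,\dots,\tau_m$ are nonzero, then for each $D\ge1$ the least test error among estimators of degree at most $D$ tends to $\tau_{>Dm}^2$.
\end{enumerate}
\end{theorem}

The second example explains the form of Theorem~\ref{thm:equiv}. For adversarial labels or an adversarial test point, the comparison with PKRR needs the full degree $\ell$. At a new point, PKRR of degree $j$ predicts $(\sum_{k\le j}\sigma_k^2u_k)^\top Q_jy$.

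\begin{prop}\label{prop:limits}
Let $\ell\ge2$, let $\sigma=\tau$ with $\sigma_0,\dots,\sigma_\ell$ nonzero, and let $\lambda=s^2>0$. There are $X$ and $x$ satisfying Assumptions~\ref{as:data} and~\ref{as:test} such that the following hold for $1\le j<\ell$.
\begin{enumerate}
\item[(a)] For some deterministic labels with $\|y\|^2=n$, the training error of KRR tends to zero, while that of PKRR of degree $j$ has a positive limit.
\item[(b)] For the labels of Assumption~\ref{as:model}, the test error of KRR at $x$ is bounded, while that of PKRR of degree $j$ diverges.
\end{enumerate}
\end{prop}

\section{Conclusion}
For a random single-neuron teacher on $\ell$-orthonormal data, degree $\half$ governs the training error, the cross-validations and the held-out test errors of wide RFRR. The same number limits every linear estimator with noisy labels, and an estimator of degree $D$ can multiply it by at most $D$. Our constants are not uniform in $D$, and Theorem~\ref{thm:poly} uses the label noise. Estimators of growing degree and the noiseless nonlinear case are left open.

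\appendix
\section{Additional Notations and Standard Facts}\label{sec:facts}
For unit vectors $x,x'$ and a standard Gaussian vector $\beta$,
\begin{equation}\label{eq:hermite}
\E\big[h_j(\ip\beta x)h_k(\ip\beta{x'})\big]=\mathbf 1_{j=k}\ip x{x'}^k .
\end{equation}
Hypercontractivity gives $\|h_k\|_p\le(p-1)^{k/2}$ for $p\ge2$. See \cite{Jan97} for both facts.

A correlation matrix is a positive semidefinite matrix $R$ with unit diagonal. Each $G_k$ is one. By the Schur product theorem, the map $A\mapsto A\odot R$ preserves positivity. It also fixes $\Id$ and preserves the trace. It therefore does not increase $\|A\|$ or $\tr|A|$ for symmetric $A$, where $|A|=(A^\top A)^{1/2}$. Since $|R_{ij}|\le1$, it does not increase $\tr A^2$ either.

H\"older's inequality holds for the quantities $(\tr|A|^p)^{1/p}$ with all positive exponents. This follows from Horn's inequalities for the singular values of a product \cite[Section 3.3]{HJ91}.

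Finally, block inversion of $M+\lambda\Id$ gives
\begin{equation}\label{eq:loo}
y_i-\hat y_i^M=\frac{(Q_My)_i}{(Q_M)_{ii}},\qquad (Q_M)_{ii}\ge\frac1{M_{ii}+\lambda}.
\end{equation}

\section{Proofs of the Results in Sections~\ref{sec:main} and~\ref{sec:examples}}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:trunc}}
Let $\tilde G$ be the Gram matrix of $x_1,\dots,x_n,x$.

(a) For $g\ge0$ we have $(g-1)^2/(g+1)\le\min\{g+1,(g-1)^2\}$. Since $\tr G_{m+1}=1$, this gives the bounds on $\vartheta_m$. The bound $\chi_m\le\|u_{m+1}\|^2$ is immediate. The bound $\chi_m\le1$ follows from $\tilde G^{\odot(m+1)}\succeq0$ by a Schur complement.

If $m=\half$, then $2m+2\ge\ell+1$. By Cauchy--Schwarz,
\[
\Delta_m^2\le\sum_{i\ne j}|\ip{x_i}{x_j}|^{\ell+1}\le n\Delta_\ell,\qquad
\|u_{m+1}\|^2\le\sum_i|\ip x{x_i}|^{\ell+1}\le\sqrt n\,\|u_{\ell+1}\| .
\]

(b) We may assume that $\sigma_{>m}>0$. Then $R=\sigma_{>m}^{-2}\sum_{k>m}\sigma_k^2G_{k-m-1}$ is a correlation matrix, and
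\begin{equation}\label{eq:factor}
K-K_m=\sigma_{>m}^2(G_{m+1}-\Id)\odot R .
\end{equation}
Write $G_{m+1}-\Id=A_0+B_0$, where $A_0$ is the spectral part on the eigenvalues $g\le2$ of $G_{m+1}$ and $B_0$ is the rest. Then $\|A_0\|\le1$ and $B_0\succeq0$. The number $3(g-1)^2/(g+1)$ is at least $(g-1)^2$ for $g\le2$, and at least $g-1$ for $g>2$. Hence $\tr A_0^2+\tr B_0\le3\vartheta_m^2$. Take $A=A_0\odot R$ and $B=B_0\odot R$, and use Appendix~\ref{sec:facts}.

(c) Consider the matrices
\[
\begin{pmatrix}G_k+\Id&u_k\\u_k^\top&\chi_m\end{pmatrix},\qquad k>m .
\]
For $k=m+1$ the Schur complement is zero, so this matrix is positive semidefinite. Its entrywise product with $\tilde G^{\odot(k-m-1)}$ is the $k$th matrix, which is therefore positive semidefinite too. The claim is the Cauchy--Schwarz inequality for that matrix.\qed

\subsection{Proof of Theorem~\ref{thm:equiv}}
Let $L=\sum_{k\le m}\sigma_k^2G_k$ and $H=L+\Id$. For symmetric $Y$, define the norm $\|Y\|_H=(\tr YHY)^{1/2}$. The hypothesis on $\lambda_0$ gives $H\preceq C(K+\lambda\Id)$ and $H\preceq C(K_m+\lambda\Id)$. Therefore
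\begin{equation}\label{eq:bounded}
\|Q\|+\|Q_m\|+\|H^{1/2}Q\|+\|H^{1/2}Q_m\|\le C .
\end{equation}
Write $y=y^{\le}+y^{>}$, where $y_i^{\le}=\sum_{k\le m}\tau_kh_k(\ip\beta{x_i})$. By \eqref{eq:hermite}, $\E y^{\le}(y^>)^\top=0$. The condition on the coefficients, and Proposition~\ref{prop:trunc}(b) applied to $\tau$, give
\begin{equation}\label{eq:cov}
\E y^{\le}(y^{\le})^\top\preceq CL,\qquad \E y^>(y^>)^\top\preceq C\Id+B_\tau,\qquad B_\tau\succeq0,\quad\tr B_\tau\le C\vartheta_m^2 .
\end{equation}
In particular, $\E yy^\top\preceq CH+B_\tau$.

\begin{lemma}\label{lem:stable}
Let $M\succeq0$ satisfy $\|Q_M\|\le C_0$ and $\max_iM_{ii}\le C_0$. Put $\xi=\|Q_M-Q_m\|_H+\vartheta_m$. Then $\Gap(M,K_m)\le C(\xi+\xi^2)$, where $C$ may also depend on $C_0$.
\end{lemma}
\begin{proof}
Let $Y=Q_M-Q_m$, so that $\|Y\|\le C$. By \eqref{eq:cov},
\begin{equation}\label{eq:Y}
\frac1n\E\|Yy\|^2\le C\|Y\|_H^2+\|Y\|^2\tr B_\tau\le C\xi^2,\qquad (\tr Y)^2\le\frac1n\sum_iY_{ii}^2\le\xi^2 .
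\end{equation}
By \eqref{eq:loo}, the diagonal entries of $Q_M$ and $Q_m$ lie in an interval $[c,C]$, and
\[
|\hat y_i^M-\hat y_i^{K_m}|\le C|(Yy)_i|+C|Y_{ii}|\,|(Q_my)_i| .
\]
By \eqref{eq:bounded} and \eqref{eq:cov}, $\E(Q_my)_i^2\le C+(Q_mB_\tau Q_m)_{ii}$. Since $|Y_{ii}|\le C$, it follows that
\begin{equation}\label{eq:pred}
\frac1n\E\|\hat y^M-\hat y^{K_m}\|^2\le C\xi^2+C\tr B_\tau\le C\xi^2 .
\end{equation}
Each of the vectors $v=Q_my$, $v=y-\hat y^{K_m}$ and $v=\hat y^{K_m}-f^*(X)$ satisfies $\E\|v\|^2\le Cn$. Its counterpart $v'$ for $M$ satisfies $\E\|v'-v\|^2\le Cn\xi^2$, by \eqref{eq:Y} and \eqref{eq:pred}. Cauchy--Schwarz gives
\[
\frac1n\sum_i\E\big|(v_i')^2-v_i^2\big|\le C(\xi+\xi^2).
\]
This handles the training error, CV and the held-out errors. For GCV, use in addition that $\tr Q_M,\tr Q_m\in[c,C]$ and $|\tr Y|\le\xi$.
\end{proof}

\begin{lemma}\label{lem:kernel}
We have $\|Q-Q_m\|_H\le C\vartheta_m$.
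\end{lemma}
\begin{proof}
Let $Z=H^{1/2}(Q_m-Q)=H^{1/2}Q_m(K-K_m)Q$. The first expression and \eqref{eq:bounded} give $\|Z\|\le C$. The second expression and Proposition~\ref{prop:trunc}(b) give
\[
\tr Z^\top Z=\sigma_{>m}^2\tr\big[QZ^\top H^{1/2}Q_m(A+B)\big]\le C(\tr Z^\top Z)^{1/2}(\tr A^2)^{1/2}+C\|Z\|\tr B .
\]
Hence $\tr Z^\top Z\le C\vartheta_m^2$.
\end{proof}

\begin{lemma}\label{lem:width}
For $\lambda>0$ and arbitrary unit vectors,
\[
\E_W\tr\big[(Q_N-Q)(K+\lambda\Id)(Q_N-Q)\big]\le\frac{2\|\sigma\|_4^4\,n}{\lambda^3N}+\frac{\|\sigma\|_2^2}{\lambda^2N}.
\]
\end{lemma}
\begin{proof}
In this proof, expectations are over the weights. The matrix in brackets equals $Q_N(K-K_N)Q_N+Q-Q_N$. By convexity, $\E\Tr Q_N\ge\Tr Q$. It therefore suffices to bound $\E\Tr[Q_N^2(K-K_N)]$.

Write $K_N=\frac1N\sum_{j=1}^N\phi_j\phi_j^\top$, where the $\phi_j$ are the rows of $\sigma(WX)$. Let $\phi_0$ be an independent copy. Put
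\[
K_+=K_N+\frac1N\phi_0\phi_0^\top,\qquad Q_+=Q_{K_+},\qquad \kappa=\frac1N\phi_0^\top Q_N\phi_0\le\frac{\|\phi_0\|^2}{\lambda N}.
\]
The Sherman--Morrison formula gives $Q_+\phi_0=Q_N\phi_0/(1+\kappa)$. Since $1-(1+\kappa)^{-2}\le2\kappa$,
\[
\E\Tr(Q_N^2K)=\E\|Q_N\phi_0\|^2\le\E\|Q_+\phi_0\|^2+\frac{2\E\|\phi_0\|^4}{\lambda^3N}.
\]
By exchangeability of $\phi_0,\dots,\phi_N$, we have $\E\|Q_+\phi_0\|^2=\frac N{N+1}\E\Tr(Q_+^2K_+)$. Next, $Q_M^2M=Q_M-\lambda Q_M^2$ and $Q_N\succeq Q_+$, so
\[
\Tr(Q_+^2K_+)-\Tr(Q_N^2K_N)=\Tr\big[(Q_N-Q_+)(\lambda Q_N+\lambda Q_+-\Id)\big]\le\Tr(Q_N-Q_+)\le\frac{\|\phi_0\|^2}{\lambda^2N}.
\]
Combine these bounds with $\E\|\phi_0\|^2=n\|\sigma\|_2^2$ and $\E\|\phi_0\|^4\le n^2\|\sigma\|_4^4$, and divide by $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
(a) The hypothesis gives $\frac12(K+\lambda\Id)\preceq M+\lambda\Id\preceq\frac32(K+\lambda\Id)$. So $\|Q_M\|$ and the $M_{ii}$ are bounded. It also gives $\|Q^{-1/2}(Q_M-Q)Q^{-1/2}\|\le2\eta$, and hence $\|Q_M-Q\|_H\le C\eta$. Apply Lemmas~\ref{lem:kernel} and~\ref{lem:stable}, noting that $\vartheta_m+\eta\le2$.

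(b) Each $(K_N)_{ii}$ has mean $\|\sigma\|_2^2$ and variance at most $\|\sigma\|_4^4/N$. By Chebyshev's inequality and a union bound, $\max_i(K_N)_{ii}\le\|\sigma\|_2^2+\|\sigma\|_4^2$ outside an event of probability at most $n/N\le\delta$. By Lemma~\ref{lem:width} and Markov's inequality, $\|Q_N-Q\|_H^2\le Cn/(\delta N)\le C$ outside another event of probability at most $\delta$. Since $\|Q_N\|\le1/\lambda$, Lemmas~\ref{lem:kernel} and~\ref{lem:stable} give (b).

The last assertion follows from Proposition~\ref{prop:trunc}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
By Theorem~\ref{thm:equiv}, the first condition implies the other two. Conversely, $\E yy^\top\succeq s^2\Id$ gives $\Gap(M,K_m)^2\ge s^2\tr(Q_M-Q_m)^2$. Lemma~\ref{lem:width} gives $\tr(Q_N-Q)^2\to0$ in probability. Either of the last two conditions therefore implies $\tr(Q-Q_m)^2\to0$.

Let $\mathcal E=K-K_m=(K+\lambda\Id)(Q_m-Q)(K_m+\lambda\Id)$. H\"older's inequality with $\frac52=1+\frac12+1$ gives
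\[
(\tr|\mathcal E|^{2/5})^{5/2}\le(\|\sigma\|_2^2+\lambda)^2\big(\tr(Q-Q_m)^2\big)^{1/2}\to0 .
\]
We have $\tr\mathcal E=0$ and $\mathcal E\succeq-\sigma_{>m}^2\Id$. Writing $\mathcal E_-$ for the negative part, we get
\[
\tr|\mathcal E|=2\tr\mathcal E_-\le C\tr|\mathcal E|^{2/5}\to0 .
\]

It remains to undo the entrywise product in \eqref{eq:factor}. Let $\psi(t)=\sum_{j\ge0}\sigma_{m+1+j}^2t^j$, so that $\psi(0)>0$. Let $q(t)=\sum_{j\le\ell}q_jt^j$ be the Taylor polynomial of $1/\psi$ at zero. The series $1-q\psi$ has absolutely summable coefficients and no terms of degree at most $\ell$. Hence $|1-q(t)\psi(t)|\le C|t|^{\ell+1}$ on $[-1,1]$. Both $\mathcal E$ and $G_{m+1}-\Id$ have zero diagonal, so comparing entries gives
\[
\Big\|G_{m+1}-\Id-\sum_{j\le\ell}q_j\,\mathcal E\odot G_j\Big\|_F\le C\Delta_\ell .
\]
Since $\tr|\mathcal E\odot G_j|\le\tr|\mathcal E|$, we conclude that
\[
\vartheta_m^2\le\tr|G_{m+1}-\Id|\le C\tr|\mathcal E|+C\Delta_\ell/\sqrt n\to0 .\tag*{\qedsymbol}
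\]

\subsection{Proof of Corollary~\ref{cor:exact}}
Let $\gamma=\lambda+\sigma_{>m}^2$ and $S=L(L+\gamma\Id)^{-1}=\Id-\gamma Q_m$. Then $0\preceq S\preceq\Id$, and $L$ and $S$ have rank at most $\binom{d+m}m\le Cd^m$. By \eqref{eq:loo},
\[
y_i^{\le}-\hat y_i^{K_m}=\frac{(\gamma Q_my^{\le})_i-(Sy^>)_i+S_{ii}y_i^>}{\gamma(Q_m)_{ii}},
\]
and the denominator is bounded below. By \eqref{eq:cov},
\[
\E\|Q_my^{\le}\|^2\le C\Tr(Q_mLQ_m)\le Cd^m,\qquad \E\|Sy^>\|^2\le C(d^m+n\vartheta_m^2).
\]
Also $\sum_iS_{ii}^2\,\E(y_i^>)^2\le(\tau_{>m}^2+s^2)\Tr S^2\le Cd^m$. Thus
\[
\frac1n\E\|\hat y^{K_m}-y^{\le}\|^2\le C(\vartheta_m^2+d^m/n).
\]
Since $\E(y_i^{\le}-f^*(x_i))^2=\tau_{>m}^2$ for every $i$, Cauchy--Schwarz gives
\[
\frac1n\sum_i|\cL_i^{K_m}-\tau_{>m}^2|\le C\big(\vartheta_m+\sqrt{d^m/n}\big).
\]
Now apply Theorem~\ref{thm:equiv}(b).\qed

\subsection{Proofs of Theorem~\ref{thm:linear} and Corollary~\ref{cor:barrier}}
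By \eqref{eq:hermite},
\begin{equation}\label{eq:risk}
\cL_x(a^\top y)=\sum_{k\ge0}\tau_k^2\big(1-2a^\top u_k+a^\top G_ka\big)+s^2\|a\|^2 .
\end{equation}
The $k$th bracket equals $\|x^{\otimes k}-\sum_ia_ix_i^{\otimes k}\|^2\ge0$. We may therefore assume that $\tau_{>m}>0$ and discard the terms with $k\le m$. Define $b\ge0$ by $b^2=\tau_{>m}^{-2}\sum_{k>m}\tau_k^2a^\top G_ka$, and put $t=(b^2+\|a\|^2)^{1/2}$. Proposition~\ref{prop:trunc}(c) and Jensen's inequality give
\[
\cL_x(a^\top y)\ge\tau_{>m}^2\big(1-2\sqrt{\chi_m}\,t+b^2\big)+s^2\|a\|^2 .
\]
For \eqref{eq:lin1}, use $t\le b+\|a\|$ and $b^2-2\sqrt{\chi_m}\,b\ge-\chi_m$. For \eqref{eq:lin2}, use $\tau_{>m}^2b^2+s^2\|a\|^2\ge\min\{\tau_{>m}^2,s^2\}t^2$ and minimize over $t$. In the stated equality case, $a=(G_{m+1}+\Id)^{-1}u_{m+1}$, and \eqref{eq:risk} equals $1-\chi_m$. This proves the theorem.

For the corollary, take $m=\half$. Proposition~\ref{prop:trunc}(a) and bounded convergence give $\E_x\chi_m\to0$. If $s>0$, apply \eqref{eq:lin2}. If $s=0$, let $\Phi=N^{-1/2}\sigma(WX)$ and $\phi=N^{-1/2}\sigma(Wx)$. The weights of RFRR are $a=Q_N\Phi^\top\phi$. Since $\Phi Q_N\Phi^\top\preceq\Id$, we have $\|a\|^2\le\|Q_N\|\,\|\phi\|^2$. As $\E_W\E_x\|\phi\|^2=\|\sigma\|_2^2$, the quantity $\E_x\|a\|^2$ is bounded in probability. Integrate \eqref{eq:lin1} over $x$ and use Cauchy--Schwarz.\qed

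\subsection{Proof of Theorem~\ref{thm:poly}}
We first reduce \eqref{eq:condpoly} to smooth $\tau$. Convolve $\tau$ with a standard mollifier of width at most one. The result is smooth, each of its derivatives has polynomial growth, and it is bounded by $2^{C_\tau}C_\tau(1+|z|)^{C_\tau}$. It converges to $\tau$ in every Gaussian $L^p$ with $p<\infty$ as the width tends to zero. For fixed $n$ and $F$, both sides of \eqref{eq:condpoly} then converge. We may therefore assume that $\tau$ is such a smooth function, provided that our constants do not involve its derivatives.

Put $z_i=\ip\beta{x_i}$ for $0\le i\le n$, and $\tau(z)=(\tau(z_1),\dots,\tau(z_n))$. By \eqref{eq:rows}, distinct points have inner product at most $1/(2D)$ in absolute value. By Gershgorin's theorem,
\begin{equation}\label{eq:gersh}
\tfrac12\Id\preceq\operatorname{Cov}(z_T)\preceq\tfrac32\Id\qquad\text{whenever }|T|\le D+1 .
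\end{equation}
Schur complements of these covariance matrices obey the same bounds.

Let $f(v)=\sum_\alpha c_\alpha v^\alpha$ be a polynomial of degree at most $D$ in $v_1,\dots,v_n$. Write $S(\alpha)$ for the support of the multi-index $\alpha$. Define
\[
f_\alpha(v)=\sum_{\alpha':\,S(\alpha')\cap S(\alpha)=\emptyset}c_{\alpha+\alpha'}v^{\alpha'},\qquad
\cN(f)^2=\sum_\alpha\big(\E|f_\alpha(\tau(z))|\big)^2 .
\]
Thus $f_\alpha$ is the coefficient of $v^\alpha$ when $f$ is viewed as a polynomial in the variables indexed by $S(\alpha)$, and $f_0=f$. We have $(f_\alpha)_{\alpha'}=f_{\alpha+\alpha'}$ if the two supports are disjoint, and $(f_\alpha)_{\alpha'}=0$ otherwise. A support of size at most $D$ splits into two parts in at most $2^D$ ways. Hence
\begin{equation}\label{eq:Nsum}
\sum_\alpha\cN(f_\alpha)^2\le2^D\cN(f)^2 .
\end{equation}
The next lemma is the only place where the noise is used.

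\begin{lemma}\label{lem:noise}
If $\deg F\le D$ and $f(v)=\E_\eps F(v+\eps)$, then $\cN(f)\le C\|F(y)\|_{L^2}$.
\end{lemma}
\begin{proof}
Parseval's identity for the Hermite expansion in $\eps$ gives
\[
\E F(y)^2=\sum_\alpha\frac{s^{2|\alpha|}}{\alpha!}\,\E\big[(\partial^\alpha f)(\tau(z))^2\big].
\]
The polynomial $\alpha!f_\alpha$ is $\partial^\alpha f$ with the variables in $S(\alpha)$ set to zero. By Taylor's formula,
\[
\alpha!f_\alpha(v)=\sum_{\alpha':\,S(\alpha')\subseteq S(\alpha)}\frac{(-v)^{\alpha'}}{\alpha'!}\,\partial^{\alpha+\alpha'}f(v).
\]
The number of nonzero terms is bounded in terms of $D$. By H\"older's inequality, $\|\tau(z)^{\alpha'}\|_{L^2}\le C$ for $|\alpha'|\le D$. Cauchy--Schwarz now yields
\[
\big(\E|f_\alpha(\tau(z))|\big)^2\le C\sum_{\alpha':\,S(\alpha')\subseteq S(\alpha)}\E\big[(\partial^{\alpha+\alpha'}f)(\tau(z))^2\big].
\]
Sum over $\alpha$. Each multi-index of order at most $D$ arises as $\alpha+\alpha'$ at most $2^D$ times.
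\end{proof}

Call a pair $(T,f)$ \emph{admissible} if $0\in T\subseteq\{0,\dots,n\}$, the polynomial $f$ involves no variable indexed by $T$, and $|T|+\deg f\le D+1$. For $j\notin T$, Gaussian regression gives $z_j=\omega_j+\ip{b_j}{z_T}$, where the vector $\omega$ is independent of $z_T$. By \eqref{eq:gersh}, $\|b_j\|^2\le4\sum_{i\in T}\ip{x_i}{x_j}^2$. Hence \eqref{eq:rows} implies
\begin{equation}\label{eq:b}
\max_{j\notin T}\|b_j\|\le2,\qquad\sum_{j\notin T}\|b_j\|^{2r}\le(4D+4)^r .
\end{equation}
For $t\in\R^T$, define the conditional expectation
\[
\cC_Tf(t)=\E\big[f(\tau(z))\mid z_T=t\big]=\E f\big((\tau(\omega_j+\ip{b_j}t))_{j\notin T}\big).
\]
It is a smooth function of $t$. We measure smoothness by
\[
\|\phi\|_{p,q}=\max_{|\nu|\le p}\ \sup_t\ (1+\|t\|)^{-q}|\partial^\nu\phi(t)| .
\]

\begin{lemma}\label{lem:expand}
Let $(T,f)$ be admissible and let $k\ge1$. Suppose that $\zeta^2:=\sum_{j\notin T}\|b_j\|^{2k}\le C_0$. Then $\cC_Tf=P+R$, where $P$ is a polynomial of degree at most $(k-1)D$. For all $p,q\ge0$, with $q'=q+D(k+C_\tau)$, the remainder satisfies
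\[
\|R\|_{p,q'}\le C\zeta\Big(\sum_{\alpha\ne0,\ f_\alpha\ne0}\|\cC_{T\cup S(\alpha)}f_\alpha\|_{p+kD,q}^2\Big)^{1/2}.
\]
The constant depends only on $D,k,p,q,C_\tau,C_0$.
\end{lemma}
\begin{proof}
If $f_\alpha\ne0$, then $S(\alpha)\cap T=\emptyset$ and $\deg f_\alpha\le\deg f-|\alpha|$. So each pair $(T\cup S(\alpha),f_\alpha)$ in the sum is admissible.

\emph{Step 1: the polynomial part.} Let $v_j=\tau(\omega_j+\ip{b_j}t)$, and let $\psi_a=\tau^a$ for $1\le a\le D$. Define the Taylor remainders
\[
\delta_{j,a}=v_j^a-\sum_{i<k}\frac{\psi_a^{(i)}(\omega_j)}{i!}\ip{b_j}t^i
=\frac{\ip{b_j}t^k}{k!}\,\E_U\psi_a^{(k)}\big(\omega_j+U_j\ip{b_j}t\big).
\]
Here the auxiliary variables $U_j$ are independent, with density $k(1-u)^{k-1}$ on $[0,1]$. Expanding the products and collecting the factors $\delta$ gives the identity
\[
\sum_\alpha c_\alpha\prod_{j\in S(\alpha)}\big(v_j^{\alpha_j}-\delta_{j,\alpha_j}\big)=\sum_\alpha(-1)^{|S(\alpha)|}f_\alpha(v)\prod_{j\in S(\alpha)}\delta_{j,\alpha_j}.
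\]
The left side is a polynomial in $t$ of degree at most $(k-1)D$, with integrable coefficients. Let $P$ be its expectation over $\omega$. On the right, the term $\alpha=0$ has expectation $\cC_Tf(t)$. Thus $R$ is a signed sum, over $\alpha\ne0$, of the functions
\[
R_\alpha(t)=\E\Big[f_\alpha(v)\prod_{j\in S(\alpha)}\delta_{j,\alpha_j}\Big].
\]

\emph{Step 2: removing the derivatives of $\tau$.} Fix $\alpha\neq0$ with $f_\alpha\ne0$, and put $S=S(\alpha)$ and $\phi=\cC_{T\cup S}f_\alpha$. Let $\Lambda$ have rows $b_j^\top$, $j\in S$. Let $U=\operatorname{diag}(U_j)_{j\in S}$, and let $g$ be the density of $\omega_S$. By \eqref{eq:gersh}, each derivative of $g$ of a given order is bounded by $Ce^{-\|w\|^2/4}$ at $w$.

Given $\omega_S=w$, the mean of $f_\alpha(v)$ is $\phi(t,w+\Lambda t)$. With the substitution $\xi=w+U\Lambda t$, we obtain
\[
R_\alpha(t)=\Big(\prod_{j\in S}\frac{\ip{b_j}t^k}{k!}\Big)\E_UJ_U(t),\qquad
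J_U(t)=\int\prod_{j\in S}\psi_{\alpha_j}^{(k)}(\xi_j)\ \phi\big(t,\xi+(\Id-U)\Lambda t\big)\,g(\xi-U\Lambda t)\,d\xi .
\]
Integrate by parts $k$ times in each $\xi_j$. Gaussian decay removes the boundary terms, so
\[
J_U(t)=(-1)^{k|S|}\int\prod_{j\in S}\tau(\xi_j)^{\alpha_j}\ \Big(\prod_{j\in S}\partial_{\xi_j}^k\Big)\Big[\phi\big(t,\xi+(\Id-U)\Lambda t\big)\,g(\xi-U\Lambda t)\Big]\,d\xi .
\]
Now differentiate at most $p$ times in $t$. All derivatives fall on $\phi$ and $g$, and $\|\Lambda\|\le C$ by \eqref{eq:b}. In the original variable $w$, the resulting integrand is bounded by
\[
C\|\phi\|_{p+kD,q}\,(1+\|t\|+\|w\|)^{q+DC_\tau}e^{-\|w\|^2/4}.
\]
It follows that $\|J_U\|_{p,q+DC_\tau}\le C\|\phi\|_{p+kD,q}$, uniformly in $U$. By the product rule,
\[
\|R_\alpha\|_{p,q'}\le C\|\phi\|_{p+kD,q}\prod_{j\in S}\|b_j\|^k .
\]

\emph{Step 3: summation.} Each set $S$ is the support of at most $D^D$ multi-indices of order at most $D$. Therefore
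\[
\sum_{\alpha\ne0,\ f_\alpha\ne0}\ \prod_{j\in S(\alpha)}\|b_j\|^{2k}\le D^D\sum_{i=1}^D\zeta^{2i}\le C\zeta^2 .
\]
Cauchy--Schwarz in $\alpha$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:regular}
For every $p$ there are $q$ and $C$, depending only on $p,D,r,C_\tau$, such that $\|\cC_Tf\|_{p,q}\le C\cN(f)$ for all admissible $(T,f)$.
\end{lemma}
\begin{proof}
We induct on $\deg f$, proving the claim for all $p$ and all $T$ together. For constant $f$ it is immediate.

For the inductive step, apply Lemma~\ref{lem:expand} with $k=r$, as \eqref{eq:b} permits. Every nonzero $f_\alpha$ with $\alpha\ne0$ has smaller degree than $f$. The inductive hypothesis with $p+rD$ derivatives, together with \eqref{eq:Nsum}, gives $\|R\|_{p,q'}\le C\cN(f)$ for a suitable $q'$. Consequently
\[
\E|P(z_T)|\le\E|f(\tau(z))|+\E|R(z_T)|\le C\cN(f).
\]
By \eqref{eq:gersh}, the density of $z_T$ is bounded below on the unit ball. The polynomial $P$ has at most $D+1$ variables and degree at most $(r-1)D$. By equivalence of norms in finite dimension, its coefficients are at most $C\cN(f)$ in absolute value. Thus $\|P\|_{p,rD}\le C\cN(f)$, and the claim holds with $q=\max\{q',rD\}$.
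\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
If $\|u_{m+1}\|>1$, then \eqref{eq:condpoly} holds with $P=0$. Otherwise let $f(v)=\E_\eps F(v+\eps)$ and $T=\{0\}$. This pair is admissible, $b_j=\ip x{x_j}$, and $\E[F(y)\mid z_0]=\cC_Tf(z_0)$.

Apply Lemma~\ref{lem:expand} with $k=m+1$ and $p=0$. Then $\deg P\le Dm$ and $\zeta=\|u_{m+1}\|$. By Lemma~\ref{lem:regular}, \eqref{eq:Nsum} and Lemma~\ref{lem:noise},
\[
\|R(z_0)\|_{L^2}\le C\|R\|_{0,q'}\le C\|u_{m+1}\|\,\cN(f)\le C\|u_{m+1}\|\,\|F(y)\|_{L^2}.
\]
This is \eqref{eq:condpoly}. No constant involves a derivative of $\tau$, so the bound extends to the original teacher.

If $\|F(y)\|_{L^2}>2\|\tau\|_2$, then $\cL_x(F)\ge\|\tau\|_2^2$ and \eqref{eq:polyrisk} holds. Otherwise, Jensen's inequality and \eqref{eq:condpoly} give
\[
\cL_x(F)^{1/2}\ge\big\|\tau(z_0)-\E[F(y)\mid z_0]\big\|_{L^2}\ge\tau_{>Dm}-C\|u_{m+1}\|,
\]
which again implies \eqref{eq:polyrisk}.

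Finally, take $r=\ell+1$ and $m=\half$. The left side of \eqref{eq:rows} is at most $\Delta_\ell^2+\|u_{\ell+1}\|^2$. Under Assumptions~\ref{as:data} and~\ref{as:test}, condition \eqref{eq:rows} therefore holds with probability tending to one over $x$. Also $\|u_{m+1}\|\to0$ in probability, by \eqref{eq:halving}. Since $\cL_x\ge0$ for all $x$, integrating \eqref{eq:polyrisk} proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Let $\rho=n^{-1/(\ell+1/2)}$, with $n$ large. Partition $\{1,\dots,n\}$ into groups $I_0,\dots,I_m,I_*$ whose sizes differ by at most one. Take orthonormal vectors $e_*,e_0,e_1,\dots,e_n$, and set
\[
x=e_0,\qquad x_i=a\rho\,e_0+\sqrt{1-a^2\rho^2}\,e_i\quad(i\in I_a),\qquad x_i=\sqrt\rho\,e_*+\sqrt{1-\rho}\,e_i\quad(i\in I_*).
\]
Distinct points have inner product $O(\rho)$, and the inner product equals $\rho$ within $I_*$. Hence $\Delta_k\asymp n\rho^{k+1}$, which tends to zero exactly when $k\ge\ell$. Also $\sqrt n\,\|u_{\ell+1}\|=O(n\rho^{\ell+1})\to0$. So both assumptions hold.

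Let $z_0=\ip\beta x$, and let $\bar y_a$ be the average label in $I_a$. Given $z_0$, these labels are i.i.d.\ with mean $\sum_k\tau_k(a\rho)^kh_k(z_0)$, by \eqref{eq:hermite}. Fix $p\ge2$. The conditional Marcinkiewicz--Zygmund inequality and the bound $\|h_k\|_p\le(p-1)^{k/2}$ give
\[
\Big\|\bar y_a-\sum_{k\le m}a^k\rho^k\tau_kh_k(z_0)\Big\|_{L^p}\le C\big(n^{-1/2}+\rho^{m+1}\big),\qquad0\le a\le m .
\]
Invert the Vandermonde matrix $(a^k)_{0\le a,k\le m}$. This produces linear functions $Z_0,\dots,Z_m$ of $y$ with
\[
\|Z_k-\tau_kh_k(z_0)\|_{L^p}\le C\big(n^{-1/2}\rho^{-m}+\rho\big).
\]
The right side tends to zero because $2m\le\ell$.

(a) The linear estimator $\sum_{k\le m}Z_k$ has test error tending to $\tau_{>m}^2$. KRR with $\sigma=\tau$ and $\lambda=s^2$ minimizes the quadratic \eqref{eq:risk}, so it does at least as well. Theorem~\ref{thm:linear} gives the matching lower bound. For each $n$, the weights of RFRR converge almost surely to those of KRR as $N\to\infty$. This gives the claim for RFRR.

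(b) Since $\tau_1,\dots,\tau_m$ are nonzero, each of $1,z_0,\dots,z_0^m$ is approximated in $L^{2D}$, with vanishing error, by an affine function of $y$. Every power $z_0^j$ with $j\le Dm$ is a product of $D$ of these. By H\"older's inequality, $\sum_{k\le Dm}\tau_kh_k(z_0)$ is approximated in $L^2$ by polynomials of degree at most $D$ in $y$. Their test errors tend to $\tau_{>Dm}^2$. Theorem~\ref{thm:poly} gives the matching lower bound.\qed

\subsection{Proof of Proposition~\ref{prop:limits}}
Let $\rho=n^{-1/(\ell+1/2)}$. Let the entries of $t\in\{0,\dots,\ell\}^n$ take each value equally often, up to one, and set
\[
x_i=\sqrt\rho\,t_ie_0+\sqrt{1-\rho t_i^2}\,e_i .
\]
Again $\Delta_k\asymp n\rho^{k+1}$, so Assumption~\ref{as:data} holds. For $k\ge1$,
\[
G_k=\rho^kt^{\odot k}(t^{\odot k})^\top+\operatorname{diag}(1-\rho^kt_i^{2k}).
\]
Let $v$ be a unit vector in the span of $t^{\odot0},\dots,t^{\odot\ell}$ that is orthogonal to $t^{\odot0},\dots,t^{\odot(\ell-1)}$. It is constant on each level set of $t$, so its entries are $O(n^{-1/2})$. Invertibility of the Vandermonde matrix gives $\sum_{k\le\ell}t^{\odot k}(t^{\odot k})^\top\succeq cn\,vv^\top$. With $\gamma=\lambda+\sigma_{>0}^2$ and $j<\ell$, we therefore have
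\begin{equation}\label{eq:spike}
K\succeq cn\rho^\ell\,vv^\top,\qquad n\rho^\ell\to\infty,\qquad\|(K_j+\lambda\Id)v-\gamma v\|=O(\rho).
\end{equation}

(a) By \eqref{eq:spike}, $\|Qv\|^2\le v^\top Qv/\lambda\to0$ and $\|Q_jv\|\to1/\gamma$. For $y=\sqrt n\,v$, the two training errors tend to $0$ and $\lambda^2/\gamma^2$.

(b) Take $x=\sum_iv_ie_i$. Then $\|u_1-v\|\to0$, and $\|u_k\|=O(n^{(1-k)/2})$ for $k\ge1$. Assumption~\ref{as:test} holds because $\ell\ge2$. The weights $a$ of PKRR solve
\[
(K_j+\lambda\Id)a=\sum_{k\le j}\sigma_k^2u_k .
\]
They have bounded norm, since $K_j\succeq\sigma_0^2u_0u_0^\top$ gives $\|Q_ju_0\|^2\le1/(\lambda\sigma_0^2)$. Multiply the equation by $v^\top$, and use \eqref{eq:spike} and $v^\top u_0=0$. This gives $v^\top a\to\sigma_1^2/\gamma>0$. Hence $\E(a^\top y)^2\ge a^\top Ka\to\infty$, and the test error of PKRR diverges. KRR minimizes \eqref{eq:risk}, so its test error is at most $\|\tau\|_2^2$.\qed

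\end{document}
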